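# Computable and Minimax Optimal PAC-Bayes Bounds for Structured Prediction with Implicit Loss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Loss Embeddings (ILE) reduce structured prediction to vector-valued regression. Cantelobre et al. (2020) proved a PAC-Bayes bound on the excess risk of ILE predictors. Their bound involves the unknown regression function, grows linearly with the dimension, and cannot decay faster than $m^{-1/2}$ in the sample size $m$. We prove a dimension-free bound that holds for every posterior and can be computed from the sample and a bound on the norm of the regression function. A convex learning algorithm follows. Under a margin condition of exponent $p$, it certifies an excess risk of order $m^{-(1+p)/(4+p)}$, where the best previous ILE rate known to us is $m^{-(1+p)/(4+2p)}$. We then determine the minimax rate under joint source, capacity, interpolation and margin conditions. It has three regimes, and kernel ridge regression attains it in all of them. In two regimes it is polynomially faster than the earlier guarantees.

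## 1. Introduction

In structured prediction, the output is a composite object such as a set of tags or a ranking. Suppose that a system tags images and gets 12% of the tags wrong. If the images are ambiguous, no predictor may do better, and more data would be wasted. If they are not, much remains to be gained. The quantity that separates these cases is the *excess risk*. A test set does not reveal it, because the risk of the best predictor is unknown.

We study two questions about the excess risk in the Implicit Loss Embedding (ILE) framework.

**Certification.** Can the excess risk of a distribution of predictors be bounded from the training set alone? PAC-Bayes theory is a natural tool, since its bounds hold for all posteriors at once and can be minimized.

**Optimality.** How fast can the excess risk decrease? The answer depends on the regularity of the regression function $g^*$, and on how often two outputs are nearly tied.

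**Prior work.** Our starting point is the *Augmented linear regression excess risk bound* of Cantelobre et al. (2020). Take linear regressors in dimension $N$, a suitable Gaussian prior $\mathcal P$ and $a>0$. The bound states that, with probability $1-\delta$, every isotropic Gaussian posterior $\mathcal Q$ satisfies

$$
\mathbb E_{f\sim\mathcal Q}\,\mathcal E(f)-\mathcal E(f^*)\le 2c_\Delta\Big[\mathbb E_{g\sim \mathcal Q}\frac1m\sum_{i=1}^m\|g^*(x_i)-g(x_i)\|+\frac{\mathcal K(\mathcal Q,\mathcal P)+\log\frac2\delta}{m^{a}}+\varepsilon\Big].\tag{1}
$$

Here $\varepsilon$ is at least $\|g^*\|_\infty^2/(2m^{1-a})$ plus a term proportional to $N$. The notation is recalled in Section 2.

For kernel ridge regression with $g^*$ in the hypothesis space, Ciliberto et al. (2020) obtain the rate $m^{-1/4}$. Nowak-Vila et al. (2019) improve it to $m^{-(1+p)/(4+2p)}$ under a margin condition of exponent $p$, using the $L^2$ regression error. Cabannes et al. (2021) use uniform control of the error instead. They reach arbitrarily fast rates, but need additional regularity. None of these rates is a data-dependent certificate.

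In binary classification, Lai et al. (2024) prove the optimality of kernel classifiers on Sobolev classes without a margin condition. The analysis of plug-in rules under a margin condition goes back to Audibert and Tsybakov (2007). Their rate for classes of sup-norm entropy $\epsilon^{-2}$ also has exponent $(1+p)/(4+p)$. It comes from empirical risk minimization over a finite sup-norm net, which a kernel ball need not possess.

**Contributions.** The noise of ridge regression is small at each point, whereas its bias may be small only on average. Our results come from measuring the two separately.

- We prove a dimension-free PAC-Bayes bound whose empirical terms do not involve $g^*$, with a converse valid for every posterior (Theorem 4).
- We derive a convex algorithm that certifies the rate $m^{-(1+p)/(4+p)}$. If $p$ is unknown, the cost is at most a factor $\log\log m$ (Theorem 6).
- We prove rates for kernel ridge regression that improve on both Nowak-Vila et al. and Cabannes et al. (Theorem 9).
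- We match these rates, up to constants, with a lower bound for every non-degenerate finite loss (Theorem 11).

Section 2 sets up the framework, and Section 3 removes the dimension from (1). Section 4 proves the main bound, which Section 5 turns into an algorithm. Section 6 establishes the minimax rates, and Section 7 compares them with earlier work.

## 2. Regret and Margins with Implicit Loss Embeddings

This section fixes notation and collects two elementary lemmas.

### 2.1 Setting & excess risk

The label space $\mathcal Y$ and the output space $\mathcal Z$ are finite, with $|\mathcal Z|\ge2$. The loss has an ILE, $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$, in a Euclidean space $\mathcal H$. Inputs are represented by a measurable feature map $X:\mathcal X\to\mathcal F$ into a separable Hilbert space, possibly of infinite dimension. After rescaling, $\|\varphi(y)\|\le1$ and $\|X(x)\|\le1$. We set $c_\Delta=\max_z\|\psi(z)\|$ and $\bar\psi=\psi/(2c_\Delta)$, so that $\|\bar\psi(z)-\bar\psi(z')\|\le 1$. For $W:\mathcal F\to\mathcal H$, $\|W\|$ is the Hilbert–Schmidt norm.

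The sample $(x_i,y_i)_{i=1}^m$ is i.i.d. from $\rho$, and the risk is $\mathcal E(f)=\mathbb E\,\Delta(f(x),y)$. The decoder is $d(u)=\arg\min_z\langle\psi(z),u\rangle$, with a fixed tie-breaking rule. A regressor $g$ defines the predictor $f=d\circ g$. The optimal predictor is $f^*=d\circ g^*$, where $g^*(x)=\mathbb E[\varphi(y)\mid x]$.

For $u\in\mathcal H$, define the *regret* and the *margin*

$$
r(z,u)=\langle\bar\psi(z)-\bar\psi(d(u)),u\rangle\in[0,\|u\|],\qquad \gamma(u)=\min_{z\ne d(u)}r(z,u).
$$

For a distribution $\mathcal Q$ over a jointly measurable family of regressors, the normalized excess risk is

$$
\mathrm{Ex}(\mathcal Q)=\frac{\mathbb E_{f\sim\mathcal Q}\,\mathcal E(f)-\mathcal E(f^*)}{2c_\Delta}=\mathbb E_{f\sim\mathcal Q}\int r(f(x),g^*(x))\,d\rho_{\mathcal X}(x)\le 1 .
$$

We write $\mathrm{Ex}(f)$ for a single predictor. The *margin condition* with exponent $p\ge0$ and constant $M\ge1$ is

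$$
\rho_{\mathcal X}\big(\gamma(g^*(x))\le s\big)\le Ms^p\quad\text{for all }s>0.\tag{M}
$$

It is vacuous for $p=0$. With $p!=\int_0^\infty s^pe^{-s}ds$, it implies

$$
\mathbb E\,e^{-\gamma(g^*(x))/t}=\int_0^\infty\rho_{\mathcal X}\big(\gamma(g^*(x))\le ts\big)e^{-s}ds\le M\,p!\,t^p.\tag{2}
$$

**Example.** Up to an additive constant, which does not affect the excess risk, the Hamming loss on $\{0,1\}^\ell$ has the ILE $\varphi(y)=(2y-\mathbf 1)/\sqrt\ell$, $\psi=-\varphi/2$. Then $c_\Delta=1/2$ and $\gamma(u)=\min_k|u_k|/\sqrt\ell$.

**Lemma 1 (Pointwise comparison).** *For all $u,u'\in\mathcal H$ and $z\in\mathcal Z$:*

(a) $r(d(u'),u)\le\langle\bar\psi(d(u'))-\bar\psi(d(u)),u-u'\rangle\le\|u-u'\|$;

(b) $r(z,u)\le(2r(z,u)-\gamma(u))_+$;

(c) $|\gamma(u)-\gamma(u')|\le\|u-u'\|$;

(d) $r(z,u)\le 2r(z,u')+(\|u-u'\|-\gamma(u'))_+$.

**Proof.** Part (a) follows from the optimality of $d(u')$ for $u'$. Part (b) holds because $r(z,u)$ is either zero or at least $\gamma(u)$. For (c), write $\gamma(u)=\max_z\min_{z'\neq z}\langle\bar\psi(z')-\bar\psi(z),u\rangle$, a max-min of 1-Lipschitz functions.

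For (d), we may assume $z\ne d(u)$. One of $z$ and $d(u)$ then differs from $d(u')$, so $r(z,u')+r(d(u),u')\ge\gamma(u')$. Hence

$$
r(z,u)\le r(z,u')-r(d(u),u')+\|u-u'\|\le 2r(z,u')-\gamma(u')+\|u-u'\|.\qquad\blacksquare
$$

### 2.2 Bias and noise of the surrogate estimator

ILE estimators have the form $g_m(x)=\sum_j\alpha_j(x)\varphi(y_j)$, with weights that depend on the training inputs but not on the labels. Set $f_m=d\circ g_m$ and $\bar g(x)=\sum_j\alpha_j(x)g^*(x_j)$. The bias, the noise and the noise scale are

$$
b(x)=\|\bar g(x)-g^*(x)\|,\qquad \xi(x)=\|g_m(x)-\bar g(x)\|,\qquad v(x)=\Big(\sum_j\alpha_j(x)^2\Big)^{1/2}.
$$

**Lemma 2 (Pointwise noise).** *Conditionally on the inputs, for every $x$ and $a\ge0$,*

$$
\mathbb E\,\xi(x)^2\le v(x)^2,\qquad \mathbb E\,e^{a\xi(x)}\le e^{av(x)+a^2v(x)^2/2}.
$$

**Proof.** The vectors $\varphi(y_j)-g^*(x_j)$ are independent and centered, with second moment at most 1. This gives the first claim. Changing $y_j$ changes $\xi(x)$ by at most $2|\alpha_j(x)|$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\mathbb E e^{a(\xi-\mathbb E\xi)}\le e^{a^2v^2/2}$, and $\mathbb E\xi\le v$. $\blacksquare$

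Our main example is *kernel ridge regression*. Let $\hat\Sigma=\frac1m\sum_jX(x_j)\otimes X(x_j)$ and $\hat\Sigma_\lambda=\hat\Sigma+\lambda I$. Then

$$
\alpha_j(x)=\tfrac1m\langle X(x_j),\hat\Sigma_\lambda^{-1}X(x)\rangle,\qquad v(x)^2=\tfrac1m\|\hat\Sigma^{1/2}\hat\Sigma_\lambda^{-1}X(x)\|^2.\tag{3}
$$

## 3. A PAC-Bayes bound on the regret

The dimension enters (1) through the concentration of the unbounded loss $\|g-g^*\|$. The regret is bounded, so classical PAC-Bayes arguments (see Catoni, 2007) apply to it directly. We record their consequences here.

**Notation.** We write $\mathcal K$ for the Kullback–Leibler divergence, and

$$
\mathrm{Ex}_m(\mathcal Q)=\mathbb E_{f\sim\mathcal Q}\frac1m\sum_{i=1}^m r(f(x_i),g^*(x_i)).
$$

**Proposition 3 (Regret bounds).** *Fix a data-independent prior $\mathcal P$ and $L,\eta>0$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $\mathcal Q$:*

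(a) $\mathrm{Ex}(\mathcal Q)\le \mathrm{Ex}_m(\mathcal Q)+\frac{\mathcal K(\mathcal Q,\mathcal P)+L}{\eta}+\frac{\eta\|g^*\|_\infty^2}{8m}$;

(b) $\mathrm{Ex}(\mathcal Q)\le\frac e{e-1}\big(\mathrm{Ex}_m(\mathcal Q)+\frac{\mathcal K(\mathcal Q,\mathcal P)+L}m\big)$;

(c) $\mathrm{Ex}_m(\mathcal Q)\le(e-1)\mathrm{Ex}(\mathcal Q)+\frac{\mathcal K(\mathcal Q,\mathcal P)+L}m$.

**Proof.** Suppose a function $F(g)$ of the sample satisfies $\mathbb Ee^{F(g)}\le1$ for each $g$. By Markov's inequality, $\mathbb E_{\mathcal P}e^{F}\le e^L$ with probability at least $1-e^{-L}$. The Donsker–Varadhan inequality then gives $\mathbb E_{\mathcal Q}F\le\mathcal K(\mathcal Q,\mathcal P)+L$ for all $\mathcal Q$.

For (a), Hoeffding's lemma allows $F=\eta(\mathrm{Ex}-\mathrm{Ex}_m)-\eta^2\|g^*\|_\infty^2/(8m)$. Next, by convexity, any random variable $T\in[0,1]$ satisfies

$$
\mathbb Ee^{-T}\le e^{-(1-1/e)\mathbb ET},\qquad\mathbb Ee^{T}\le e^{(e-1)\mathbb ET}.\tag{4}
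$$

This allows $F=m((1-1/e)\mathrm{Ex}-\mathrm{Ex}_m)$ for (b), and $F=m(\mathrm{Ex}_m-(e-1)\mathrm{Ex})$ for (c). $\blacksquare$

Take $\eta=m^a$ in (a) and apply Lemma 1(a). This gives (1) for arbitrary priors and posteriors, with $\varepsilon$ reduced to $\|g^*\|_\infty^2/(8m^{1-a})$. The harder task is to remove $g^*$ from the empirical term without losing fast rates.

## 4. A computable bound on the excess risk

In this section, we replace $g^*$ by an estimator $g_m$ fitted on the same sample, and pay for the substitution through the observed margins of $g_m$. We state the theorem, prove one auxiliary lemma, and then prove the theorem.

### 4.1 Empirical margin bound

Fix $L\ge1$ and set $c_L=1+\sqrt{2L}$. Positive scales $t_1,\dots,t_m$ are *admissible* if they depend only on the inputs and $t_i\ge3c_Lv(x_i)$. Define

$$
\Gamma(g)=\frac1m\sum_{i=1}^mt_i\,e^{-\gamma(g(x_i))/t_i},\qquad A=\frac1m\sum_{i=1}^m(b(x_i)-t_i)_+,
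$$

$$
\mathcal C(\mathcal Q)=2\,\mathbb E_{f\sim\mathcal Q}\frac1m\sum_{i=1}^m r(f(x_i),g_m(x_i))+e\,\Gamma(g_m)+\frac{\mathcal K(\mathcal Q,\mathcal P)+L}{m}.
$$

The quantity $\mathcal C(\mathcal Q)$ does not involve $\rho$. Its second term is a weighted count of the training points at which $g_m$ nearly ties two outputs.

**Theorem 4 (Empirical margin excess risk bound).** *Fix any $\rho$, any data-independent prior $\mathcal P$, any weights $\alpha_j$ and any admissible scales. With probability at least $1-4e^{-L}$, every posterior $\mathcal Q$ satisfies*

$$
\mathrm{Ex}(\mathcal Q)\le\frac e{e-1}\big(\mathcal C(\mathcal Q)+A\big),\tag{5}
$$

$$
\mathcal C(\mathcal Q)\le7\,\mathrm{Ex}(\mathcal Q)+14\,\Gamma(g^*)+5A+5\,\frac{\mathcal K(\mathcal Q,\mathcal P)+L}m.\tag{6}
$$

*For $t>0$ and kernel ridge regression with $\lambda=9c_L^2/(4mt^2)$, the scales $t_i=t$ are admissible. If moreover $g^*=W^*X$ almost surely with $\|W^*\|\le B$, then $A\le B^2L/(mt^3)$, so (5) gives*

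$$
\mathbb E_{f\sim\mathcal Q}\,\mathcal E(f)-\mathcal E(f^*)\le\frac{2e\,c_\Delta}{e-1}\Big[\mathcal C(\mathcal Q)+\frac{B^2L}{mt^3}\Big].\tag{7}
$$

### 4.2 Proof of the bound

Write $\xi_i=\xi(x_i)$ and $b_i=b(x_i)$. The $\xi_i$ are dependent, and a union bound over $i$ would cost a factor $\log m$. The next lemma avoids this.

**Lemma 5 (Weighted noise).** *Let $w_i>0$ depend only on the inputs, and let the scales be admissible. With probability at least $1-e^{-L}$, for all $a\in[0,5]$,*

$$
\sum_iw_ie^{a\xi_i/t_i}\le e^{a/3}\sum_iw_i\qquad\text{and}\qquad\sum_iw_ie^{-\xi_i/t_i}\ge e^{-1/3}\sum_iw_i .
$$

**Proof.** Condition on the inputs and normalize so that $\sum_i w_i=1$. Let $k=3c_L\sqrt{2L}\ge5$. Since $kv(x_i)/t_i\le\sqrt{2L}$, Lemma 2 gives $\mathbb E\sum_iw_ie^{k\xi_i/t_i}\le e^{\sqrt{2L}+L}$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$
\sum_iw_ie^{k\xi_i/t_i}\le e^{\sqrt{2L}+2L}=e^{k/3}.
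$$

Apply Jensen's inequality to the concave map $s\mapsto s^{a/k}$ and to the convex map $s\mapsto s^{-1/k}$. $\blacksquare$

**Proof (Theorem 4).** Let $\hat\gamma_i,\bar\gamma_i,\gamma_i^*$ be the margins of $g_m(x_i),\bar g(x_i),g^*(x_i)$. The weights

$$
\bar w_i=t_ie^{-\bar\gamma_i/t_i},\qquad w_i^*=t_ie^{-\gamma^*_i/t_i}
$$

depend only on the inputs. We work on the intersection of four events: those of Proposition 3(b) and (c), and those of Lemma 5 for $\bar w$ and for $w^*$.

The error $D_i=\|g_m(x_i)-g^*(x_i)\|$ satisfies

$$
D_i\le(b_i-t_i)_++t_i+\xi_i.\tag{8}
$$

Since $(1+s)_+\le e^s$, it follows that for every real $\gamma$,

$$
(D_i-\gamma)_+\le(b_i-t_i)_++t_ie^{(\xi_i-\gamma)/t_i}.\tag{9}
$$

*Proof of (5).* Lemma 1(c) gives $|\hat\gamma_i-\bar\gamma_i|\le\xi_i$. By (9) and Lemma 5,

$$
\frac1m\sum_i(D_i-\hat\gamma_i)_+\le A+\frac1m\sum_i\bar w_ie^{2\xi_i/t_i}\le A+e^{2/3}\Gamma(\bar g).
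$$

In the other direction,

$$
\Gamma(g_m)\ge\frac1m\sum_i\bar w_ie^{-\xi_i/t_i}\ge e^{-1/3}\Gamma(\bar g).
$$

Let $\hat r(\mathcal Q)=\mathbb E_{\mathcal Q}\frac1m\sum_ir(f(x_i),g_m(x_i))$. Lemma 1(d), with $u=g^*(x_i)$ and $u'=g_m(x_i)$, now gives

$$
\mathrm{Ex}_m(\mathcal Q)\le2\hat r(\mathcal Q)+e\,\Gamma(g_m)+A.
$$

Proposition 3(b) yields (5).

*Proof of (6).* Exchange the roles of $u$ and $u'$ in Lemma 1(d), and use (9) with $\gamma=\gamma_i^*$. Lemma 5 gives

$$
\hat r(\mathcal Q)\le2\,\mathrm{Ex}_m(\mathcal Q)+A+e^{1/3}\Gamma(g^*).
$$

By Lemma 1(c) and (8), $\hat\gamma_i+(b_i-t_i)_+\ge\gamma_i^*-t_i-\xi_i$. The map $s\mapsto t_ie^{-s/t_i}$ is decreasing, and is 1-Lipschitz on $[0,\infty)$. Hence $t_ie^{-\hat\gamma_i/t_i}\le(b_i-t_i)_++e\,w_i^*e^{\xi_i/t_i}$, and so

$$
\Gamma(g_m)\le A+e^{4/3}\Gamma(g^*).\tag{10}
$$

Insert these two bounds into $\mathcal C(\mathcal Q)$ and apply Proposition 3(c). This proves (6), because $4(e-1)\le7$, $2e^{1/3}+e^{7/3}\le14$ and $2+e\le5$.

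*Ridge regression.* We have $\|\hat\Sigma^{1/2}\hat\Sigma_\lambda^{-1}\|_{\rm op}^2\le1/(4\lambda)$. By (3), $v(x)^2\le1/(4m\lambda)=t^2/(9c_L^2)$, which is admissibility. If $g^*=W^*X$, then $\bar g-g^*=-\lambda W^*\hat\Sigma_\lambda^{-1}X$, so

$$
\frac1m\sum_ib_i^2=\lambda^2\|W^*\hat\Sigma_\lambda^{-1}\hat\Sigma^{1/2}\|^2\le\frac{\lambda B^2}4 .
$$

Finally, $(b-t)_+\le b^2/(4t)$ and $c_L^2\le6L$ give $A\le\lambda B^2/(16t)\le B^2L/(mt^3)$. $\blacksquare$

## 5. Learning from the Empirical Margin Bound

In this section, we relax (7) into a convex objective over Gaussian posteriors and bound its minimum. Pairing Gaussian posteriors with margins is classical (Langford and Shawe-Taylor, 2002; McAllester, 2007). Comparing ridge margins with ridge errors is familiar from selective sampling (Cesa-Bianchi et al., 2009).

### 5.1 Posterior parametrization

Let $(\mathbf e_j)$ be an orthonormal basis of $\mathcal F$, and let $G_j$ be independent standard Gaussian vectors in $\mathcal H$. We write $\mathcal N(W,\sigma^2I)$ for the law of the sequence $(W\mathbf e_j+\sigma G_j)_j$. It defines the regressor

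$$
g(x)=\sum_j\langle\mathbf e_j,X(x)\rangle(W\mathbf e_j+\sigma G_j),
$$

set to zero where the series diverges. For each $x$, the series converges almost surely and has law $\mathcal N(WX(x),\sigma^2\|X(x)\|^2I)$. The divergence from $\mathcal N(0,\sigma^2I)$ is $\|W\|^2/(2\sigma^2)$. In finite dimension, these are the posteriors of (1).

Let $\zeta=\log(e|\mathcal Z|)$. At scale $t$, we use the prior $\mathcal Q_{0,t}$ and the posteriors

$$
\mathcal Q_{W,t}=\mathcal N\Big(W,\frac{t^2}{8\zeta}I\Big).
$$

### 5.2 Learning algorithm

Fix $B\ge1$, $\delta\in(0,1)$ and a finite set $\mathcal T\subset(0,1]$. Let $L=\log(5|\mathcal T|/\delta)$. For each $t\in\mathcal T$:

1. Fit $g_m$ by kernel ridge regression with $\lambda=9c_L^2/(4mt^2)$.
2. Compute the minimizer $W_t$ of
$$
J_t(W)=\frac1m\sum_{i=1}^m\Big(4\|WX(x_i)-g_m(x_i)\|-\gamma(g_m(x_i))\Big)_++\frac{4\zeta\|W\|^2}{mt^2}.
$$
3. With $t_i=t$, compute
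$$
U_t=J_t(W_t)+2e\,\Gamma(g_m)+\frac{B^2L}{mt^3}+\frac Lm .
$$

Return $\hat U=\min_tU_t$ and the corresponding posterior $\hat{\mathcal Q}=\mathcal Q_{W_t,t}$.

The objective $J_t$ is strongly convex. Its minimizer vanishes on the orthogonal complement of the $X(x_i)$, so step 2 is a finite-dimensional convex program. The algorithm needs the two best outputs at each training point once per scale.

**Theorem 6 (Certified fast rate).** *Suppose $g^*=W^*X$ almost surely with $\|W^*\|\le B$. With probability at least $1-\delta$,*

$$
\mathrm{Ex}(\hat{\mathcal Q})\le\frac{e}{e-1}\,\hat U .
$$

*If (M) holds, then on the same event, for an absolute constant $C$,*

$$
\hat U\le C\min_{t\in\mathcal T}\Big[M\,p!\,t^{1+p}+\frac{B^2(L+\zeta t)}{mt^3}\Big].\tag{11}
$$

Suppose $m\ge B^2L$ and let $t_*=(B^2L/m)^{1/(4+p)}$. If $\mathcal T$ meets $[t_*/2,t_*]$, then (11) gives

$$
\hat U\le C'\,(M\,p!+1+\zeta t_*)\Big(\frac{B^2L}m\Big)^{\frac{1+p}{4+p}} .
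$$

For known $p$, one scale suffices and $L=\log(5/\delta)$. The grid $\{2^{-j}:0\le j\le\lceil\log_2m\rceil\}$ requires neither $p$ nor $M$, and adds $O(\log\log m)$ to $L$. The validity of the certificate never depends on (M).

The proof rests on the following relaxation.

**Proposition 7 (Convex relaxation).** *For every $W$,*

$$
\mathcal C(\mathcal Q_{W,t})\le J_t(W)+2e\,\Gamma(g_m)+L/m.
$$

**Proof.** Let $g\sim\mathcal Q_{W,t}$, and set

$$
\Omega_i=\max_z\big\langle\bar\psi(f_m(x_i))-\bar\psi(z),\,g(x_i)-WX(x_i)\big\rangle .
$$

Lemma 1(a) gives $r(f(x_i),g_m(x_i))\le\|WX(x_i)-g_m(x_i)\|+\Omega_i$. By Lemma 1(b),

$$
2r(f(x_i),g_m(x_i))\le\big(4\|WX(x_i)-g_m(x_i)\|-\hat\gamma_i\big)_++(4\Omega_i-\hat\gamma_i)_+ .
$$

The variable $\Omega_i$ is a maximum of $|\mathcal Z|$ centered Gaussians of variance at most $t^2/(8\zeta)$. Thus $\mathbb Ee^{4\zeta\Omega_i/t}\le|\mathcal Z|e^\zeta\le e^{2\zeta}$, and Jensen's inequality gives $\mathbb Ee^{4\Omega_i/t}\le e^2$. Since $s_+\le te^{s/t-1}$,

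$$
\mathbb E(4\Omega_i-\hat\gamma_i)_+\le e\,t\,e^{-\hat\gamma_i/t}.
$$

Average over $i$, and use $\mathcal K(\mathcal Q_{W,t},\mathcal Q_{0,t})=4\zeta\|W\|^2/t^2$. $\blacksquare$

**Proof (Theorem 6).** For each $t$, take the four events in the proof of Theorem 4, together with

$$
\Gamma(g^*)\le(e-1)\,t\,\mathbb Ee^{-\gamma(g^*(x))/t}+tL/m.\tag{12}
$$

By (4) and Markov's inequality, (12) fails with probability at most $e^{-L}$. All $5|\mathcal T|$ events therefore hold with probability at least $1-\delta$. The first claim follows from (7) and Proposition 7.

For the second claim, we compare $W_t$ with $W^*$. Using $\hat\gamma_i\ge\gamma_i^*-D_i$ and (8),

$$
(4D_i-\hat\gamma_i)_+\le(5D_i-\gamma_i^*)_+\le5(b_i-t)_++e^4w_i^*e^{5\xi_i/t}.
$$

Lemma 5 then gives

$$
J_t(W_t)\le J_t(W^*)\le5A+e^{17/3}\Gamma(g^*)+\frac{4\zeta B^2}{mt^2}.
$$

Combine this with (10), (12) and (2). Both $A$ and $L/m$ are at most $B^2L/(mt^3)$, so (11) follows. $\blacksquare$

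## 6. Minimax analysis of consistency

In this section, we show that the rate of Theorem 6 is optimal. We do so by finding the minimax rate over the standard regularity classes for kernel methods.

### 6.1 Regularity classes

Let $(\mu_j,\mathbf e_j)$ be the eigenpairs of $\Sigma=\mathbb E[X\otimes X]$ with $\mu_j>0$. Almost surely, $X(x)$ lies in the closed span of the $\mathbf e_j$, so we restrict $\mathcal F$ to that span. The functions $\chi_j=\mu_j^{-1/2}\langle\mathbf e_j,X(\cdot)\rangle$ are orthonormal in $L^2(\rho_{\mathcal X})$.

**Definition 8 (Regularity class).** Let $0<\nu\le\tau\le1$, $\tau-\nu<\beta\le2$, $p\ge0$ and $M\ge1$. The class $\mathcal D$ consists of the distributions that satisfy (M) and the following conditions.

- *Source:* $g^*=\sum_j\mu_j^{\beta/2}\mathbf a_j\chi_j$ in $L^2$, with $\mathbf a_j\in\mathcal H$ and $\sum_j\|\mathbf a_j\|^2\le M$.
- *Capacity:* $\sum_j\mu_j^\nu\le M$.
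- *Interpolation:* $\sum_j\mu_j^\tau\chi_j(x)^2\le M$ almost surely.

For $\beta=\nu=\tau=1$, the last two conditions are automatic, and the first says that $g^*=W^*X$ with $\|W^*\|^2\le M$. This is the setting of Theorem 6.

The rates are governed by $\theta=\max(\theta_1,\theta_2,\theta_3)$, where

$$
\theta_1=\frac{\beta}{(2+p)(\beta+\nu)},\qquad\theta_2=\frac{\beta}{2\beta+(2+p)\tau},\qquad\theta_3=\frac{\beta-\tau}{2\beta}.
$$

### 6.2 Upper bound

**Theorem 9 (Rates for kernel ridge regression).** *Let*

$$
\lambda_1=m^{-\frac1{\beta+\nu}},\qquad\lambda_2=m^{-\frac{2+p}{2\beta+(2+p)\tau}},\qquad\lambda_3=m^{-\frac1\beta}.
$$

*For each $k\in\{1,2,3\}$ with $\theta_k>0$, kernel ridge regression with $\lambda=\lambda_k$ satisfies*

$$
\sup_{\rho\in\mathcal D}\ \mathbb E\big[\mathcal E(f_m)-\mathcal E(f^*)\big]\le C\,c_\Delta\,m^{-(1+p)\theta_k},
$$

*where $C$ depends only on $\beta,\nu,\tau,p,M$. In particular, the rate $m^{-(1+p)\theta}$ is attained.*

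We first prove a comparison inequality that integrates the bias and treats the noise pointwise. The noise part follows the idea of Audibert and Tsybakov (2007, Lemma 3.1).

**Proposition 10 (Mixed comparison inequality).** *Under (M), for any weights $\alpha_j$ and any $t>0$,*

$$
\mathbb E[\mathrm{Ex}(f_m)\mid x_1,\dots,x_m]\le e^5M\,p!\,t^{1+p}+\int\Big[2(b-t)_++\frac{v^2}{2t}\mathbf 1\{v>t\}\Big]d\rho_{\mathcal X}.
$$

**Proof.** Fix $x$ and write $\gamma^*=\gamma(g^*(x))$. By Lemma 1(a) and (b),

$$
r(f_m(x),g^*(x))\le(2b+2\xi-\gamma^*)_+\le2(b-t)_++(2t+2\xi-\gamma^*)_+ .
$$

If $v\le t$, bound the last term by $te^{1+(2\xi-\gamma^*)/t}$. By Lemma 2, its expectation is at most $e^5te^{-\gamma^*/t}$.

If $v>t$, bound it by $2(\xi-t)_++(4t-\gamma^*)_+\le\xi^2/(2t)+e^3te^{-\gamma^*/t}$, and use $\mathbb E\xi^2\le v^2$.

Integrate over $x$ and apply (2). $\blacksquare$

We also use the following inequality of Hsu et al. (2012; Theorem 4 of the arXiv version). Let $Z_1,\dots,Z_m$ be i.i.d. centered symmetric matrices with $Z_i\preceq I$, $\mathbb EZ_i^2\preceq RI$ and $\operatorname{tr}\mathbb EZ_i^2\le RK$. Then, for $u\ge3$,

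$$
\mathbb P\Big(\lambda_{\max}\Big(\frac1m\sum_iZ_i\Big)>\sqrt{\frac{2Ru}m}+\frac u{3m}\Big)\le\frac{Ku}{e^u-u-1}\le Ke^{-u/2}.\tag{13}
$$

**Proof (Theorem 9).** Steps 1 to 3 are standard operator estimates (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020).

Let $\lambda=\lambda_k$ and $R=M\lambda^{-\tau}\ge1$. In each case, $m\lambda^\tau$ is a positive power of $m$. As $\mathrm{Ex}\le1$, we may assume $m\ge48R$. We may also discard events whose probability decays faster than every power of $m$.

*Step 1: population estimates.* Set $\Sigma_\lambda=\Sigma+\lambda I$ and $\tilde X=\Sigma_\lambda^{-1/2}X$. For $a\in[0,1]$, we have $\mu/(\mu+\lambda)\le(\mu/\lambda)^a$ and $\lambda\mu^a/(\mu+\lambda)\le\lambda^a$. The first inequality gives

$$
\|\tilde X\|^2\le R\ \text{ a.s.},\qquad\mathbb E\|\tilde X\|^2\le M\lambda^{-\nu},\qquad \mathbb E[\tilde X\otimes\tilde X]\preceq I.
$$

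Let $W_\lambda=\mathbb E[g^*\otimes X]\Sigma_\lambda^{-1}$ and

$$
h=g^*-W_\lambda X=\sum_j\frac{\lambda\mu_j^{\beta/2}}{\mu_j+\lambda}\mathbf a_j\chi_j .
$$

The second inequality gives $\|h\|_{L^2}^2\le M\lambda^\beta$. If $\beta\ge\tau$, it also gives $\|h(x)\|\le M\lambda^{(\beta-\tau)/2}$ almost surely, by Cauchy–Schwarz and the interpolation condition.

*Step 2: the noise scale.* Let $Z_i=\mathbb E[\tilde X\otimes\tilde X]-\tilde X(x_i)\otimes\tilde X(x_i)$. Then $Z_i\preceq I$ and $\mathbb EZ_i^2\preceq R\,\mathbb E[\tilde X\otimes\tilde X]$. Apply (13) with $K=M\lambda^{-\nu}$ and $u=m/(16R)$. In infinite dimension, first project $\tilde X$ on $\mathbf e_1,\dots,\mathbf e_n$, then let $n\to\infty$; the events in (13) increase with $n$.

Since $\sqrt{1/8}+1/48<1/2$, the event $G=\{\hat\Sigma_\lambda\succeq\Sigma_\lambda/2\}$ fails with probability at most $M\lambda^{-\nu}e^{-m/(32R)}$. On $G$, the operator $S=\Sigma_\lambda^{1/2}\hat\Sigma_\lambda^{-1}\Sigma_\lambda^{1/2}$ has operator norm at most 2. By (3), $v(x)^2\le2\|\tilde X(x)\|^2/m$, so

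$$
v^2\le\frac{2R}m\ \text{ a.s.},\qquad\int v^2d\rho_{\mathcal X}\le\frac{2M\lambda^{-\nu}}m.\tag{14}
$$

*Step 3: the integrated bias.* Let $V_m=\frac1m\sum_ih(x_i)\otimes\tilde X(x_i)$ and $V=\mathbb EV_m$. Since $\mathbb E[h\otimes X]=\lambda W_\lambda$,

$$
\bar g(x)-g^*(x)=(V_m-V)S\tilde X(x)-h(x).\tag{15}
$$

By independence, $\mathbb E\|V_m-V\|^2\le R\|h\|_{L^2}^2/m\le M\lambda^\beta$. Therefore

$$
\mathbb E\Big[\mathbf 1_G\int b^2d\rho_{\mathcal X}\Big]\le8\,\mathbb E\|V_m-V\|^2+2\|h\|_{L^2}^2\le10M\lambda^\beta.\tag{16}
$$

*Step 4: the uniform bias when $\beta>\tau$.* The variables $\|h(x_i)\|^2/(M^2\lambda^{\beta-\tau})$ lie in $[0,1]$ and have mean at most $1/R$. By (4), the event $G'=\{\sum_i\|h(x_i)\|^2\le2mM\lambda^\beta\}$ fails with probability at most $e^{-(3-e)m/R}$. On $G\cap G'$,

$$
\|V_mS\tilde X(x)\|=\Big\|\sum_i\alpha_i(x)h(x_i)\Big\|\le v(x)\sqrt{2mM\lambda^\beta}\le2M\lambda^{(\beta-\tau)/2}.
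$$

Also $\|V\|_{\rm op}\le\|h\|_{L^2}$, so $\|VS\tilde X(x)\|\le2M\lambda^{(\beta-\tau)/2}$. By (15),

$$
b\le5M\lambda^{(\beta-\tau)/2}\quad\text{a.s.}\tag{17}
$$

*Step 5: conclusion.* Apply Proposition 10 with $t=5Mm^{-\theta_k}$. Its first term has the required order.

For $k=1,2$, we have $\lambda^\beta=m^{-(2+p)\theta_k}$. By (16) and $(b-t)_+\le b^2/(4t)$, the bias term contributes at most $5M\lambda^\beta/t=m^{-(1+p)\theta_k}$. For $k=3$, it vanishes by (17).

For $k=2,3$, we have $R/m=Mm^{-2\theta_k}$, so $v\le t$ and the noise term vanishes. For $k=1$, we have $\lambda^{-\nu}/m=m^{-(2+p)\theta_1}$, so (14) bounds the noise term by $m^{-(1+p)\theta_1}$. $\blacksquare$

### 6.3 Lower bound

Call the loss *non-degenerate* if the functions $\Delta(z,\cdot)$ are pairwise distinct and no single output is optimal for every label. The Hamming and 0–1 losses are non-degenerate.

**Theorem 11 (Minimax lower bound).** *Let $\Delta$ be non-degenerate, let $\mathcal X$ be the unit ball of $\ell^2$, and let $X(x)=x$. There are $M_0,c>0$, depending only on the ILE and on $p$, with the following property. For all exponents as in Definition 8, all $M\ge M_0$, all $m\ge1$, and every algorithm mapping samples to distributions $\hat{\mathcal Q}$ over predictors, some $\rho\in\mathcal D$ satisfies*

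$$
\mathbb P\Big(\mathrm{Ex}(\hat{\mathcal Q})\ge c\,m^{-(1+p)\theta}\Big)\ge\frac19 .
$$

**Proof.** We use Assouad's hypercube method. To reach the third regime, we let each hidden sign also affect points that are far from a tie.

*Step 1: a segment of label distributions.* Choose a distribution on $\mathcal Y$ under which all outputs have distinct expected losses. Join it to a point mass for which its best output is not optimal. Along this segment, the expected losses are distinct affine functions, and their minimum has an interior kink.

Take a small closed interval centered at the kink that contains no other crossing. Parametrize it as $\pi_s=\frac{1+s}2\pi_1+\frac{1-s}2\pi_{-1}$ for $s\in[-1,1]$. Then $u_s=\mathbb E_{\pi_s}\varphi=u_0+s\dot u$, with $\|u_0\|,\|\dot u\|\le1$.

There is a unique best output $z_+$ for $s>0$, and a different one $z_-$ for $s<0$. On each half-interval, the regret of any other output is affine, nonnegative at $0$ and positive at the endpoint. Hence $\gamma(u_s)\ge c_0|s|$ for some $c_0>0$.

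*Step 2: parameters.* Let $p'=p$ if $p(\beta-\tau)\le2\tau$, and $p'=2\tau/(\beta-\tau)<p$ otherwise. Set

$$
t=m^{-\theta},\qquad q=t^{p'},\qquad\mu=(qt^2)^{1/\beta},\qquad n=\big\lfloor\min(\mu^{-\nu},\,q\mu^{-\tau})\big\rfloor .
$$

Since $p'(\beta-\tau)\le2\tau$, we have $q\mu^{-\tau}\ge1$, so $n\ge1$. We claim that

$$
mqt^2\le\min(\mu^{-\nu},q\mu^{-\tau})\le2n.\tag{18}
$$

The number $\theta'=\beta/(2\beta+(2+p')\tau)$ equals $\theta_2$ if $p'=p$, and $\theta_3$ otherwise. Thus $mt^2\mu^\tau=mt^{1/\theta'}\le1$. If $p'<p$, then $q\mu^{-\tau}=1\le\mu^{-\nu}$, and (18) follows. If $p'=p$, we also have $mqt^2\mu^\nu=mt^{1/\theta_1}\le1$, and (18) follows again.

*Step 3: the distributions.* Draw independently two uniform signs $\epsilon,\epsilon'$, a uniform index $\iota\in\{1,\dots,n\}$, and a pair

$$
(I,I')=\begin{cases}(1,0)&\text{with probability }t^p/2,\\(1,1)&\text{with probability }(q-t^p)/2,\\(0,1)&\text{with probability }1-q/2.\end{cases}
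$$

Take orthonormal vectors $\mathbf e_{-1},\mathbf e_0,\dots,\mathbf e_n$. For $\omega\in\{\pm1\}^n$, define $\rho_\omega$ by

$$
x=\tfrac12\Big(\mathbf e_{-1}+I'\epsilon'\mathbf e_0+I\epsilon\sqrt{n\mu/q}\;\mathbf e_\iota\Big),\qquad s_\omega(x)=\tfrac12I'\epsilon'+\tfrac t4I\epsilon\,\omega_\iota,\qquad y\mid x\sim\pi_{s_\omega(x)} .
$$

We have $n\mu/q\le\mu^{1-\tau}\le1$, so $\|x\|\le1$. Also $|s_\omega|\le3/4$.

*Step 4: membership in $\mathcal D$.* The independent signs make $\Sigma$ diagonal. Its eigenvalues are $\mu_{-1}=1/4$, $\mu_0\in[1/8,1/4]$, and $\mu_j=\mu/8$ for $1\le j\le n$. The corresponding functions are

$$
\chi_{-1}=1,\qquad\chi_0=\frac{I'\epsilon'}{\sqrt{1-t^p/2}},\qquad\chi_j=\sqrt{2n/q}\;I\epsilon\,\mathbf 1\{\iota=j\}.
$$

The capacity sum is at most $2+n\mu^\nu\le3$. The interpolation sum is at most $3+2n\mu^\tau/q\le5$.

The coefficients of $g^*=u_0+s_\omega\dot u$ on $\chi_{-1}$, $\chi_0$ and $\chi_j$ have squared norms at most $1$, $1/4$ and $qt^2/(32n)$. Since $qt^2=\mu^\beta$, the source sum is at most $4^\beta+8^\beta/4+8^\beta/32\le34$.

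Finally, $|s_\omega|=t/4$ on $\{I'=0\}$, which has probability $t^p/2$, and $|s_\omega|\ge1/4$ elsewhere. Thus $\rho_{\mathcal X}(|s_\omega|\le s)\le(4s)^p$ for all $s>0$. It follows that $\rho_\omega\in\mathcal D$ whenever $M\ge M_0=\max(34,(4/c_0)^p)$.

*Step 5: testing.* A label with law $\pi_s$ can be generated from a random sign of mean $s$. Data processing and the chi-square bound give $\mathcal K(\pi_s,\pi_{s'})\le(s-s')^2/(1-s'^2)$. If $\omega$ and $\omega'$ differ in one coordinate, (18) therefore gives

$$
\mathcal K(\rho_\omega^m,\rho_{\omega'}^m)\le m\cdot\frac q{2n}\cdot\frac{4t^2}7\le\frac47 .
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{2/7}<3/5$.

The set $\{I'=0\}$ consists of $2n$ equally likely points, indexed by $(\iota,\epsilon)$. The best output at such a point is $z_+$ or $z_-$ according to the sign of $\epsilon\omega_\iota$. Let $H_\omega\in[0,1]$ be the fraction of these points at which $f$ misses the best output, averaged over $f\sim\hat{\mathcal Q}$.

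Fix one such point, and pair each $\omega$ with the vector obtained by flipping $\omega_\iota$. The two error probabilities sum to at least $1-3/5$. Averaging over points and over $\omega$, we find an $\omega$ with $\mathbb E_\omega H_\omega\ge1/5$. For this $\omega$, $\mathbb P_\omega(H_\omega\ge1/10)\ge1/9$.

Each error has regret at least $c_0t/4$, so $\mathrm{Ex}(\hat{\mathcal Q})\ge c_0t^{1+p}H_\omega/8$. The theorem follows with $c=c_0/80$. $\blacksquare$

## 7. Discussion

We close by comparing our results with earlier bounds and stating their limits.

### 7.1 Comparison with the augmented regression bound

Proposition 3(a) improves (1) term by term under the same hypotheses. Theorem 4 goes further: it confines all dependence on $g^*$ to one number $A$, which is the same for every posterior and is controlled by a norm bound.

For every choice of $a$, the bracket in (1) is at least $\|g^*\|_\infty\sqrt{2\log(2/\delta)/m}$. The certificate of Theorem 6 decays faster than this as soon as $p>2$, even in infinite dimension.

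### 7.2 Comparison with known rates

Theorems 9 and 11 show that the minimax excess risk over $\mathcal D$ is of order $m^{-(1+p)\theta}$. The three regimes are as follows.

| Regime | $\theta$ | Control of the bias | Control of the noise |
|---|---|---|---|
| $\frac{p\beta}{2+p}\le\tau-\nu$ | $\theta_1$ | $L^2$ | $L^2$ |
| $\tau-\nu<\frac{p\beta}{2+p}\le\tau$ | $\theta_2$ | $L^2$ | pointwise |
| $\frac{p\beta}{2+p}>\tau$ | $\theta_3$ | uniform | pointwise |

Two exponents were available before. The comparison inequality of Nowak-Vila et al. (2019), combined with optimal $L^2$ regression rates (Fischer and Steinwart, 2020; Li et al., 2024), gives $\theta_1$. For $\beta>\tau$, Cabannes et al. (2021) obtain $(\beta-\tau)/(2(\beta+\nu))$ in our notation, which is strictly smaller than $\theta_3$.

In the first regime, we thus prove that the existing rate is optimal. In the other two, $\theta$ strictly exceeds both earlier exponents. The gain in the third regime comes from regularizing less than is optimal in $L^2$, an effect that Tuo and Zou (2024) identified for pointwise regression.

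When $\beta=\nu=\tau=1$, the result of Cabannes et al. does not apply, and the earlier rate $m^{-(1+p)/(4+2p)}$ never reaches $m^{-1/2}$. The optimal rate $m^{-(1+p)/(4+p)}$ approaches $m^{-1}$ as $p$ grows, and Theorem 6 certifies it from the data.

### 7.3 Scope

Evaluating (7) requires a valid bound $B$, and we have not optimized the numerical constants. We prove that the certificate attains the minimax rate for $\beta=\nu=\tau=1$. The finer rates of Theorem 9 hold in expectation, with $\lambda$ tuned to the exponents. Theorem 11 is a worst case over input distributions, so a particular kernel and input distribution may allow faster learning.
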